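\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\core}{\mathit{core}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\tot}{\mathit{tot}}
\newcommand{\tidy}{\mathit{tidy}}
\newcommand{\rd}{\mathit{read}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\AEXP}{\mathrm{AEXP}(\mathrm{poly})}
\newcommand{\AAEXP}{\mathrm{A2EXP}(\mathrm{poly})}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{Common Knowledge of Arbitrary Formulas\\ in Email Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sietsma and Apt introduced an epistemic logic of synchronous email exchanges with forwards and blind carbon copies (BCC). They determined when a group has common knowledge of a message and, for groups of at least three agents, of an email together with its BCC list. We give a criterion for all groups and all formulas, with arbitrary nesting of negation and common knowledge. It shows that truth and validity in this logic are decidable. We also find their exact complexity. They are PSPACE-complete for two agents, complete for alternating exponential time with polynomially many alternations for each fixed number $n\geq3$ of agents, and complete for the doubly exponential analogue of this class when $n$ is part of the input.
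\end{abstract}

\section{Introduction}

\subsection{Motivation}

An email can be forwarded, the forward can be forwarded again, and any of these steps can be hidden from some of the people concerned. So even after a short exchange an agent has to reckon with infinitely many others that might have taken place.

Sietsma and Apt \cite{SA13} made this precise in an epistemic logic. Their Main Theorem tells when a group has common knowledge that a particular message, or a particular email, was sent. Many natural questions have a different form.

\begin{example}\label{exa:1}
There are three agents, Ann, Ben and Cleo. Ann writes to Ben with a BCC to Cleo, and nothing else is sent.
\begin{itemize}
\item Do Ann and Cleo have common knowledge of this email, including its BCC list?
\item Do all three have common knowledge that if Ben knows about the blind copy, then Cleo knows that he does?
\end{itemize}
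\end{example}

The first question concerns a group of two agents, a case left out of the theorem on emails in \cite{SA13}. The second is more serious. Its answer depends on chains of forwards that occur neither in the exchange nor in the question, and in general it is not clear how long the relevant chains can be. Accordingly, the concluding section of \cite{SA13} leaves open whether truth in the logic is decidable.

\subsection{Contributions and plan of the paper}

Section~\ref{sec:prelim} recalls the framework. In Section~\ref{sec:events} we represent an exchange by a finite, downward closed subset of an infinite forest of events.

Section~\ref{sec:common} states the main result. For every group and every formula it reduces common knowledge to a test on an explicit finite set of exchanges. It also determines the complexity of truth and validity, which rises when a third agent is added and again when the number of agents is unbounded. The criterion and the upper bounds are proved in Section~\ref{sec:proof}, and the matching lower bounds in Section~\ref{sec:lower}.

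\subsection{Related work}

The closest work is \cite{SA13}, whose arXiv version we follow. Besides the Main Theorem, it announces decidability for positive formulas and for formulas without nested epistemic operators. It also mentions, without stating it, a criterion for common knowledge of an email in groups of fewer than three agents. Our Lemma~\ref{lem:core} develops Lemma~2 of that paper and uses its idea of deleting unshared emails one at a time.

Chapter~6 of \cite{Sie12} gives a decision procedure for a variant of the framework that has no common knowledge operator. In \cite{AWZ09} common knowledge is studied in the presence of forwarding, but with finitely many messages. For the related setting of gossip, \cite{AW17} proves decidability for formulas with common knowledge and no nested modalities. We know of no earlier decision procedure, and no completeness result for a complexity class, for the full language of \cite{SA13}.

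Several of our tools come from elsewhere. Viewing states as downward closed sets of events is standard in concurrency theory \cite{NPW81}. Counting types along a word and cutting between equal types is the method of \cite{EVW02} for two-variable logic. That a fixed alphabet yields a polynomial bound was shown there by \cite{WI09}, and a binomial bound like ours is known for piecewise testable languages \cite{KP13}. Our reduction for two agents follows the usual pattern for epistemic logics \cite{HM92}. The problems from which the other reductions start are variants of higher-order Boolean satisfiability \cite{HKLV16,CHHM22}.

\section{Preliminaries}\label{sec:prelim}

The definitions in the first three subsections are those of \cite{SA13}.

\subsection{Messages and emails}

Let $\Ag=\{1,\dots,n\}$ be the set of \bfe{agents}. A \bfe{group} is a non-empty subset of $\Ag$. We fix a non-empty set of \bfe{notes}, which for computational purposes is $\mathbb N$ or a finite initial segment of it.

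A \bfe{message} is either $s(i,l,G)$, in which agent $i$ sends the note $l$ to the group $G$, or $f(i,l.m',G)$, in which $i$ forwards the message $m'$ to $G$ and adds the note $l$. For such a message $m$ put $S(m)=\{i\}$ and $R(m)=G$. An \bfe{email} $m_B$ is a message $m$ with a possibly empty set $B$ of BCC recipients, disjoint from $S(m)\cup R(m)$. The agents in $R(m)\cup B$ \bfe{receive} $m$, and those in $S(m)\cup R(m)\cup B$ are \bfe{involved} in it.

\subsection{Legal states}

A \bfe{state} $s=(E,L)$ consists of a finite set $E$ of emails, at most one for each message, and a tuple $L=(L_1,\dots,L_n)$ of the sets of notes that the agents hold initially. It is \bfe{legal} if $E$ has a strict partial ordering such that
\begin{enumerate}[(a)]
\item each email $f(i,l.m,G)_B$ is preceded by an email $m_C$ in which $i$ is involved,
\item each email $s(i,l,G)_B$ or $f(i,l.m,G)_B$ with $l\notin L_i$ is preceded by an email that $i$ receives and in which $l$ occurs.
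\end{enumerate}

\subsection{Epistemic language and its semantics}

Formulas are given by
\[
\varphi ::= m \mid i\blacktriangleleft m\mid\neg\varphi\mid\varphi\land\varphi\mid C_A\varphi,
\]
where $A$ is a group. We write $K_i$ for $C_{\{i\}}$. The \bfe{depth} of a formula is the nesting depth of the operators $C_A$ in it.

In a legal state $(E,L)$ the formula $m$ is true if some $m_B$ is in $E$, and $i\blacktriangleleft m$ is true if moreover $i$ is involved in that email. The Boolean combination of these formulas that expresses $m_B\in E$ is also written $m_B$.

We put $(E,L)\sim_i(E',L')$ if $L_i=L'_i$, agent $i$ is involved in the same messages in $E$ and in $E'$, and each message sent by $i$ has the same BCC set in both. Let $\sim_A$ be the transitive closure of $\bigcup_{i\in A}\sim_i$ on the legal states. Then $s\models C_A\varphi$ if $s'\models\varphi$ for all legal $s'\sim_A s$. A formula is \bfe{valid} if it is true in all legal states.

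\subsection{Decision problems}

The \bfe{truth problem} asks whether $s\models\varphi$, for a legal state $s$ and a formula $\varphi$. The \bfe{common knowledge problem} is its restriction to formulas $C_A\varphi$. The \bfe{validity problem} asks whether $\varphi$ is valid. Messages and formulas are written out in full, and $n$ is written in unary. A state is given by its list of emails, which suffices by Lemma~\ref{lem:ev} below.

The class $\AEXP$ consists of the problems that an alternating Turing machine decides on inputs of size $u$ in time $2^{\mathrm{poly}(u)}$ with $\mathrm{poly}(u)$ alternations. For $\AAEXP$ the time bound is $2^{2^{\mathrm{poly}(u)}}$, and the number of alternations is still $\mathrm{poly}(u)$. Both classes are closed under complement. Completeness refers to polynomial time many-one reductions.

\section{Events}\label{sec:events}

An \bfe{event} is a message $m$ or a \bfe{copy} $(m,i)$, where $i\notin S(m)\cup R(m)$. The copy records that $i$ is a BCC recipient of $m$. The \bfe{sender} of either event is the sender of $m$. Each event $e$ has an \bfe{audience} $V(e)$ and a set $F(e)$ of possible forwarders:
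\[
V(m)=F(m)=S(m)\cup R(m),\qquad V(m,i)=S(m)\cup\{i\},\qquad F(m,i)=\{i\}.
\]
The agents in $V(e)$ \bfe{see} $e$. All of them, except possibly the sender, belong to $F(e)$.

The events form a forest whose roots are the messages $s(i,l,G)$. The parent of $(m,i)$ is $m$. The parent of $f(i,l.m,G)$ is $m$ if $i\in V(m)$, and $(m,i)$ otherwise. We shall often use two facts.
\begin{itemize}
\item The sender of each child of $e$ belongs to $F(e)$, and hence to $V(e)$.
\item For each $i\in F(e)$, each note and each group $G$, the event $e$ has a child that is a message from $i$ to $G$ adding that note. We call it a \bfe{forward of $e$}.
\end{itemize}
We write $e\leq g$, and say that $g$ is \bfe{above} $e$, if $e$ equals $g$ or is an ancestor of it. Downward closure is denoted by $\dn$. The \bfe{height} of $e$ is $|\dn e|$.

A \bfe{world} is a finite, downward closed set of events. Its height is the largest height of its elements, or $0$ if it is empty. For a world $X$ and a group $A$ put
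\[
X_A:=\{e\in X\mid A\subseteq V(e)\},\qquad \core_A(X):=\dn X_A .
\]

Each atomic formula \bfe{names} an event. The formula $m$ names $m$, and $i\blacktriangleleft m$ names $m$ if $i\in V(m)$ and $(m,i)$ otherwise. So we may use events as formulas. An atomic formula is true in a world if the event it names belongs to that world. We put $X\sim_iY$ if $X_{\{i\}}=Y_{\{i\}}$, and define $\sim_A$ and the truth of compound formulas as for states. Finally, let
\[
\ev(E,L):=\{m\mid m_B\in E\}\cup\{(m,i)\mid m_B\in E,\ i\in B\}.
\]

\begin{lemma}\label{lem:ev}
The map $\ev$ takes the legal states onto the worlds, and $s\models\varphi$ iff $\ev(s)\models\varphi$.
\end{lemma}
\begin{proof}
By condition (a), $\ev(s)$ is a world. Conversely, a world $Y$ determines a set $E_Y$ of emails. We get a legal state by letting every agent hold all notes of $Y$ and ordering $E_Y$ by the height of the messages.

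The map $\ev$ preserves the truth of atomic formulas. Also, $(E,L)\sim_i(E',L')$ holds iff $L_i=L_i'$ and $\ev(E,L)\sim_i\ev(E',L')$. So the lemma follows by induction on $\varphi$ once we show the following: if $s=(E,L)$ is legal and $\ev(s)\sim_iY$, then some state $(E_Y,L')$ with $L'_i=L_i$ is legal.

For $j\neq i$ obtain $L'_j$ by adding all notes of $Y$ to $L_j$. List first the messages of $Y\cap\ev(s)$, in an order compatible with an ordering that makes $s$ legal. Then list the other messages of $Y$ by increasing height. Condition (a) holds because $Y$ and $Y\cap\ev(s)$ are downward closed. Condition (b) now concerns only messages sent by $i$. Such a message lies in $Y\cap\ev(s)$. So does the message that justifies it in $s$, since $i$ receives that message in $s$ and hence in $E_Y$. Their order has been kept.
\end{proof}

From now on we work with worlds.

\begin{lemma}\label{lem:core}
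$X\sim_AY$ iff $X_A=Y_A$. In particular, $\core_A(X)$ is the least world in the $\sim_A$-class of $X$.
\end{lemma}
\begin{proof}
A step $\sim_i$ with $i\in A$ does not change $X_A$. For the converse it suffices to show $X\sim_A\core_A(X)$. A maximal element $e$ of $X\setminus\core_A(X)$ is maximal in $X$, and some $i\in A$ does not see it. So $X\setminus\{e\}$ is a world with the same core, and $X\sim_iX\setminus\{e\}$. Repeat this until the core is reached.
\end{proof}

\begin{lemma}\label{lem:chain}
For an event $e$, we have $X\models C_{A_1}\cdots C_{A_k}e$ iff $X$ contains a chain $e_1\geq\dots\geq e_k\geq e$ with $A_j\subseteq V(e_j)$ for all $j$.
\end{lemma}
\begin{proof}
Use induction on $k$, the case $k=0$ being trivial. By the induction hypothesis $C_{A_2}\cdots C_{A_k}e$ stays true when a world is enlarged. By Lemma~\ref{lem:core} it therefore holds throughout the $\sim_{A_1}$-class of $X$ iff it holds in $\core_{A_1}(X)$. This is the stated condition.
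\end{proof}

\section{Common knowledge}\label{sec:common}

Put
\[
\sigma:=n2^n,\qquad \lambda_k:=\binom{\sigma+k}{k+1}\leq\min\{(k+2)^{\sigma},\ \sigma^{k+1}\}.
\]
For a world $T$, let $N_T$ consist of the notes that occur in $T$ and the least note that does not, if there is one. A world is \bfe{$(T,k)$-small} if it uses only notes from $N_T$ and its height exceeds that of $T$ by at most $\lambda_k$. There are finitely many such worlds.

\begin{theorem}[Main Theorem]
Let $s=(E,L)$ be a legal state, $X=\ev(s)$, and $A$ any group.
\begin{enumerate}[(i)]
\item $s\models C_Am$ iff $m\in\core_A(X)$. Further, $s\models C_Am_B$ iff
\begin{itemize}
\item $m_B\in E$,
\item $\core_A(X)$ contains $m$ and all copies $(m,i)$ with $i\in B$, and
\item $A\subseteq S(m)\cup\{j\}$ for each agent $j\notin S(m)\cup R(m)\cup B$.
\end{itemize}
\item Let $\varphi$ be any formula, $k$ its depth, and $T$ the downward closure of $X_A$ and the events named in $\varphi$. Then $s\models C_A\varphi$ iff $\varphi$ holds in every $(T,k)$-small world $Y$ with $Y_A=X_A$.
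\item The common knowledge problem, the truth problem and the validity problem are decidable. Each of them is
\begin{itemize}
\item $\mathrm{PSPACE}$-complete for $n=2$,
\item $\AEXP$-complete for each fixed $n\geq3$,
\item $\AAEXP$-complete when $n$ is part of the input.
\end{itemize}
\end{enumerate}
\end{theorem}

Part $(i)$ contains the Main Theorem of \cite{SA13}. For $|A|\geq3$ its last condition says that all agents are involved in $m_B$, which is their condition \textbf{C1}, and its second condition amounts to their \textbf{C2} and \textbf{C3}.

The substance lies in the other two parts. Part $(ii)$ replaces the outermost operator by a finite conjunction. It can be applied again to the operators inside $\varphi$, and so it evaluates every formula. Part $(iii)$ shows that a test as simple as the one in $(i)$ is not available in general. Already for three agents the problem is hard for exponential time, and so it has no polynomial time algorithm.

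The lower bounds use a single note. For fixed $n$ they hold for the question whether $s\models C_{\Ag}\varphi$, where the only epistemic operators in $\varphi$ are the $K_i$.

\begin{example}
In Example~\ref{exa:1} call the agents $a,b,c$, and let $m=s(a,l,\{b\})$ and $e=(m,c)$. Then $X=\{m,e\}=\core_{\{a,c\}}(X)$, and all agents are involved. By part $(i)$ the answer to the first question is yes. It would be no if a fourth agent existed.

The second question concerns $C_{\Ag}(K_be\rightarrow K_cK_be)$. Add to $X$ the messages $m'=f(c,l.m,\{a\})$ and $f(a,l.m',\{b\})$. The resulting world $Y$ has $Y_{\Ag}=X_{\Ag}=\emptyset$. By Lemma~\ref{lem:chain} it satisfies $K_be\land\neg K_cK_be$. So the answer is no.
\end{example}

\section{Proof of the Main Theorem}\label{sec:proof}

We begin with three lemmas. Fix a world $T$. The \bfe{label} of an event consists of its kind (message or copy), its sender and its audience. There are at most $\sigma$ labels. The label of an event determines which labels its children have, and each of these can be obtained without using any new note other than a prescribed one.

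Define the \bfe{$k$-type} of an event by
\[
\tau_0(e):=\begin{cases}e&\text{if }e\in T,\\ \text{the label of }e&\text{otherwise,}\end{cases}
\qquad
\tau_{k+1}(e):=(\tau_k(e),\ \tau_k[\dn e]),
\]
where square brackets denote the image of a set. Every type of $e$ determines $V(e)$. An induction on $k$ gives the following.
\begin{itemize}
\item[$(*)$] Suppose that $\tau_0(e)=\tau_0(e')$, and that $e,e'$ are both roots or have parents of the same $k$-type. Then $\tau_k(e)=\tau_k(e')$.
\end{itemize}
Write $X\approx_kX'$ if $\tau_k[X]=\tau_k[X']$. This implies $X\approx_jX'$ for $j\leq k$, and $X\cap T=X'\cap T$.

\begin{lemma}\label{lem:types}
If $X\approx_kX'$, then $X$ and $X'$ agree on all formulas of depth at most $k$ that name only events of $T$.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. By induction and symmetry it suffices to show that if $X\approx_{k+1}X'$ and $Y\sim_AX$, then $Y\approx_kY'$ for some $Y'\sim_AX'$.

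The set $\tau_k[\core_A(X)]=\bigcup_{e\in X_A}\tau_k[\dn e]$ is determined by $\tau_{k+1}[X]$. So $\core_A(X)\approx_k\core_A(X')$. By induction on height we assign to each $e\in Y$ an event $e'$ of the same $k$-type, using the first applicable case.
\begin{enumerate}
\item If $e\in\core_A(X)$, choose $e'$ in $\core_A(X')$.
\item If $e$ is a root or its parent $g$ is in $T$, put $e'=e$. In the latter case $g'=g$, since $\tau_0(g')=\tau_0(g)$.
\item Otherwise the parent $g$ of $e$ and the event $g'$ lie outside $T$ and have the same label. Let $e'$ be a child of $g'$ with the label of $e$. Both $e$ and $e'$ lie outside $T$, so $(*)$ applies.
\end{enumerate}
Then $Y':=\core_A(X')\cup\{e'\mid e\in Y\}$ is a world. Since $\core_A(X)\subseteq Y$, we have $Y'\approx_kY$. In cases 2 and 3 we have $A\not\subseteq V(e)=V(e')$. So $Y'_A=X'_A$, and Lemma~\ref{lem:core} gives $Y'\sim_AX'$.
\end{proof}

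The \bfe{tail} of an event $e\notin T$ is the chain $\dn e\setminus T$, listed in increasing order.

\begin{lemma}\label{lem:count}
At most $\lambda_k$ different $k$-types occur in a tail.
\end{lemma}
\begin{proof}
We divide the tail into intervals called blocks. The only $0$-block is the whole tail. To get the $(j+1)$-blocks, cut each $j$-block just before the first occurrence in it of each label.

We claim that two events in the same $j$-block with the same label have the same $j$-type. This is clear for $j=0$. Suppose it holds for $j$. Then an event that does not begin a $(j+1)$-block has the $j$-type of an earlier event. So $\tau_j[\dn e]$ is constant on each $(j+1)$-block, and the claim for $j+1$ follows.

Hence the number of $k$-types is at most the number of $(k+1)$-blocks. A block with $p$ different labels is cut into $p$ blocks, which have at most $1,2,\dots,p$ different labels respectively. Since $\sum_{i=1}^p\binom{i+j-1}{j}=\binom{p+j}{j+1}$, induction shows that $j$ rounds of cutting produce at most $\binom{p+j-1}{j}$ blocks. Take $p\leq\sigma$ and $j=k+1$.
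\end{proof}

\begin{lemma}\label{lem:small}
For every world $Y$ there is a $(T,k)$-small world $Y^*\approx_kY$.
\end{lemma}
\begin{proof}
Let $e\in Y\setminus T$ have the tail $e_1,\dots,e_p$. If $\tau_k(e_i)=\tau_k(e_j)$ with $i<j$, replace $e_{i+1},\dots,e_p$ by a chain that continues from $e_i$ with the labels of $e_{j+1},\dots,e_p$. By $(*)$ it also has their $k$-types. By Lemma~\ref{lem:count} we can repeat this until the tail has length at most $\lambda_k$.

Next we adjust the notes. The event $e_1$ is a root or has its parent in $T$. If $e_1$ is a message whose outermost note does not occur in $T$, replace that note by the extra note of $N_T$. The result is again outside $T$, with the same label and the same parent, if any. Rebuild the rest of the tail with the same labels and with notes from $N_T$. By $(*)$ no type changes.

The last event $e^*$ of the new tail satisfies $\tau_k(e^*)=\tau_k(e)$ and $\tau_k[\dn e^*]\subseteq\tau_k[\dn e]$. So we can take $Y^*:=(Y\cap T)\cup\bigcup_{e\in Y\setminus T}\dn e^*$.
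\end{proof}

\begin{proof}[Proof of the Main Theorem, except for the lower bounds]
\mbox{}

$(i)$ By Lemma~\ref{lem:chain}, $C_Ae$ holds iff $e\in\core_A(X)$. This gives the first statement. The first two conditions for $C_Am_B$ are then clearly necessary, so assume them. It remains to see when $C_A\neg(m,j)$ holds for an agent $j$ not involved in $m_B$. If $A\subseteq V(m,j)$, then $(m,j)$ is absent from every $Y\sim_AX$. Otherwise $X\cup\{(m,j)\}$ is a world that is $\sim_A$-related to $X$.

$(ii)$ Necessity follows from Lemmas~\ref{lem:ev} and~\ref{lem:core}. Conversely, suppose that $Y_A=X_A$ and $Y\not\models\varphi$. Take $Y^*$ from Lemma~\ref{lem:small}. By Lemma~\ref{lem:types}, $Y^*\not\models\varphi$. The worlds $Y$ and $Y^*$ agree on $T$ and have the same set of labels outside $T$. Since $Y_A\subseteq T$, we get $Y^*_A=Y_A=X_A$.

$(iii)$ An alternating machine evaluates a formula in a world recursively. At an operator $C_A$ it applies part $(ii)$ and guesses a small world, universally or existentially according to the polarity. To test validity it first guesses universally a $(T,k)$-small world, where $T$ is generated by the events named in the formula. This is correct by Lemmas~\ref{lem:types} and~\ref{lem:small}.

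On inputs of size $u\geq n$ there are $O(u)$ alternations. Each guess adds at most $\lambda_u$ to the height and at most one new note. So in each computation there are $O(u)$ notes, every event has $O(u\sigma)$ children over these notes, and all heights are $O(u\lambda_u)$. The worlds therefore have size $2^{\mathrm{poly}(u)\lambda_u}$, and the running time has a bound of the same form. Now $\lambda_u$ is polynomial in $u$ for fixed $n$, and at most $2^{\mathrm{poly}(u)}$ in general. This gives membership in $\AEXP$ and in $\AAEXP$.

Let now $n=2$ and write $P(X):=\core_{\{1,2\}}(X)$. If $i$ sees an event but not its parent, then the other agent is its sender, so both agents see it. Hence
\begin{equation}\label{eq:two}
\core_{\{i\}}(X)=X_{\{i\}}\cup P(X).
\end{equation}
For a world $T$ put $X\simeq X'$ if $X\cap T=X'\cap T$ and $P(X)\cap T=P(X')\cap T$. By \eqref{eq:two} this implies $\core_A(X)\cap T=\core_A(X')\cap T$ for all $A$. If moreover $Y\sim_AX$, then $Y':=(Y\cap T)\cup\core_A(X')$ satisfies $Y'\sim_AX'$ and $Y'\cap T=Y\cap T$. No step $\sim_A$ changes $P$, so $Y\simeq Y'$. Thus $\simeq$ preserves the truth of all formulas that name only events of $T$.

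For the truth problem let $T$ be generated by the given world and the events named in the formula. If $X\subseteq T$ and $Y\sim_AX$, then $Y\cap T\sim_AX$ and $Y\cap T\simeq Y$. So the recursive evaluation may be confined to subsets of $T$, which takes polynomial space.

For validity let $T$ be generated by the events named in the formula. Every world $X$ is $\simeq$-related to a world with at most $3|T|$ events and notes in $N_T$, obtained as follows. Keep $X\cap T$. For each $e\in P(X)\cap T$ choose $g\geq e$ in $X_{\{1,2\}}$. If $g\notin T$, add the first event of the tail of $g$, with its note adjusted as in Lemma~\ref{lem:small}, and a forward of that event to both agents. All worlds of this size can be tested in polynomial space.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We use the abbreviations
\[
\exists_i(\alpha,\psi):=\neg K_i\neg(\alpha\land\psi),\qquad
\forall_i(\alpha,\psi):=K_i(\alpha\rightarrow\psi).
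\]
Fix a note $l$, to be used in all messages that we construct. Let $\mu_1:=s(1,l,\Ag)$ and $\mu_{j+1}:=f(1,l.\mu_j,\Ag)$. Each reduction uses polynomially many \bfe{auxiliary messages}, with prescribed audiences that are proper subsets of $\Ag$. Each is a forward of its own $\mu_j$, so they are pairwise incomparable. Let $\mu$ be the last $\mu_j$ needed and $M:=\dn\mu$. Any set of auxiliary messages can be added to a world that contains $\mu$.

Given an instance of a hard problem, we construct in polynomial time a formula $\Phi$ that \bfe{represents} it, meaning that
\begin{itemize}
\item if $\Phi$ holds in some world, then the instance is positive,
\item if the instance is positive, then $\Phi$ holds in some world $X$ with $X_{\Ag}=M$.
\end{itemize}
Then the instance is negative iff $\neg\Phi$ is valid, and also iff $M\models C_{\Ag}\neg\Phi$. As our classes are closed under complement, this proves hardness of all three problems.

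\subsection{Two agents}

We reduce from the truth of a quantified Boolean formula $Q^1x_1\cdots Q^qx_q\,\theta$, which is PSPACE-complete \cite{SM73}. Let $v_t=1$ for even $t$ and $v_t=2$ for odd $t$. For $1\leq j\leq t\leq q$ take an auxiliary message $x^t_j$ with audience $\{v_t\}$. Put
\begin{gather*}
\Phi_{q+1}:=\theta(x^q_1,\dots,x^q_q),\qquad
\Phi_t:=Q^t_{v_{t-1}}\Bigl(\bigwedge_{j<t}(x^t_j\leftrightarrow x_j^{t-1}),\ \Phi_{t+1}\Bigr),\\
\Phi:=\mu\land\bigwedge_{j\leq t\leq q}\neg x^t_j\land\Phi_1 .
\end{gather*}
Suppose $X$ contains $\mu$ and no auxiliary message. Every world $Y$ reachable from $X$ has $P(Y)=P(X)$. By \eqref{eq:two}, $\core_{\{v_{t-1}\}}(Y)$ then contains $\mu$ and no $x^t_j$. So a step $\sim_{v_{t-1}}$ from $Y$ can give the $x^t_j$ arbitrary values, and it preserves the values of the $x^{t-1}_j$. Hence $X\models\Phi_1$ iff the given formula is true. In particular this holds for $X=M$, so $\Phi$ represents the instance.

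\subsection{Elimination sentences}

With more agents, information can be stored in chains of forwards. A step $\sim_i$ can pass on any chosen subset of the stored chains to another agent. We therefore start from a problem in which the quantifiers choose smaller and smaller sets.

Let $c\in\{1,2\}$, and let $r\geq1$ be given in unary. Put $I:=\{1,\dots,r\}$ if $c=1$ and $I:=\{0,1\}^r$ if $c=2$. Let $D$ be the set of functions $I\to\{0,1\}$. We call them \bfe{strings} and identify them with their graphs. A \bfe{condition} on a set $U\subseteq D$ has the form $\forall z_1,\dots,z_p\in D\colon\theta$, where $\theta$ is a Boolean combination of atoms $z_k\in U$ and of \bfe{local atoms}:
\begin{itemize}
\item for $c=1$ a local atom is a bit $z_k(j)$,
\item for $c=2$ it is $\forall\bar x\colon\eta$, where $\bar x$ is a tuple of Boolean variables and $\eta$ is a Boolean combination of these variables and of bits $z_k(\bar y)$, with $\bar y$ an $r$-tuple of variables from $\bar x$.
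\end{itemize}
An \bfe{elimination sentence of order $c$} consists of $r$, quantifiers $Q^1,\dots,Q^q$ and conditions $\gamma_1,\dots,\gamma_q$. It asserts
\[
Q^1U_1\cdots Q^qU_q\colon\mathit{true},
\]
where $U_0=D$ and $U_t$ ranges over the subsets of $U_{t-1}$ that satisfy $\gamma_t$.

\begin{lemma}\label{lem:elim}
The truth of elimination sentences is $\AEXP$-hard for order $1$ and $\AAEXP$-hard for order $2$.
\end{lemma}
\begin{proof}
We use the usual encoding of a computation by a tableau. Take a language in the class and an input $w$. Record in a bit string the choices that the alternating machine makes between two alternations. Then $w$ is in the language iff
\[
Q^1y_1\cdots Q^{q-1}y_{q-1}\in\{0,1\}^N\colon\ \mathcal M\text{ accepts }w\,y_1\cdots y_{q-1}.
\]
Here $q$ is polynomial in $|w|$, the number $N\geq q$ is a $c$-fold exponential of a polynomial in $|w|$ to base $2$, and $w$ is padded to length $N$. The machine $\mathcal M$ is a fixed deterministic one-tape machine that halts in $N^{O(1)}$ steps.

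Read a string as a triple of binary numbers (row, column, symbol), occupying a quarter, a quarter and a half of its bits. A polynomial $r$ suffices for these triples to cover the tableau of $\mathcal M$.

Boolean combinations of local atoms of polynomial size can express that corresponding fields of two strings are equal, that one is the successor of the other, and that a given interval of bits encodes a given number with polynomially many digits. This is clear for $c=1$. For $c=2$, the order and the successor relation on the positions $I$ have Boolean formulas of polynomial size. Moreover, a number is incremented iff its lowest bit flips, each further bit flips exactly when the preceding one changes from $1$ to $0$, and the highest bit does not change from $1$ to $0$. In particular we can express that a cell initially holds a bit of $y_t$: its row is $0$, and its column without the lowest $\log_2N$ bits is $t$.

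Say that $U$ \emph{decides} a cell if it contains exactly one triple for that cell, and the third field of this triple is a tableau symbol. Since the number of symbols is constant, the following are conditions. For $t<q$, let $\gamma_t$ say that $U$ decides the cells of $y_1,\dots,y_t$, with symbols $0$ or $1$, and contains all triples for all other cells. Let $\gamma_q$ say that $U$ decides all cells, that the rest of row $0$ is as in the initial configuration, that consecutive rows obey the local transition rules, and that the rejecting state does not occur. Put $Q^q=\exists$.

A decided cell keeps its value in each subset that still decides it. So choosing $U_t$ for $t<q$ amounts to choosing $y_t$, and $U_q$ exists iff $\mathcal M$ accepts.
\end{proof}

Fix an elimination sentence. Let $\gamma_0$ be the condition $\forall z_1\in D\colon z_1\in U$, and assume that all the conditions use the variables $z_1,\dots,z_p$. Call a family of subsets of $I\times\{0,1\}$ \bfe{total} if each of its members includes a string. No string properly includes another, so
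\begin{itemize}
\item[$(**)$] a string belongs to a total family iff it is the union of a subfamily.
\end{itemize}

\begin{lemma}\label{lem:scheme}
Suppose that we have a formula $\tot$ and, for $0\leq t\leq q$, an agent $v_t$, formulas $\ok_t$ and $\Gamma_t$, and a family $\FF_t(X)$ of subsets of $I\times\{0,1\}$ for each world $X\models\ok_t$. Assume the following.
\begin{description}
\item[P1] If $X\models\ok_t$ and $t<q$, then the families $\FF_{t+1}(Y)$ with $Y\sim_{v_t}X$ and $Y\models\ok_{t+1}$ are exactly the subfamilies of $\FF_t(X)$.
\item[P2] If $X\models\ok_t$ and $\FF_t(X)$ is total, then $X\models\Gamma_t$ iff $\FF_t(X)\cap D$ satisfies $\gamma_t$.
\item[P3] If $X\models\ok_0$, then $X\models\tot$ iff $\FF_0(X)$ is total.
\item[P4] Some $X\models\ok_0$ has $\FF_0(X)=D$ and $X_{\Ag}=M$.
\end{description}
Then $\Phi:=\ok_0\land\tot\land\Gamma_0\land\Phi_1$ represents the sentence, where $\Phi_{q+1}$ is a tautology and $\Phi_t:=Q^t_{v_{t-1}}(\ok_t\land\Gamma_t,\ \Phi_{t+1})$.
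\end{lemma}
\begin{proof}
Let $X\models\ok_{t-1}$ with $\FF_{t-1}(X)$ total, and put $U_{t-1}:=\FF_{t-1}(X)\cap D$. The subfamilies of $\FF_{t-1}(X)$ are total, and their intersections with $D$ are exactly the subsets of $U_{t-1}$. By \textbf{P1}, \textbf{P2} and downward induction on $t$, we get that $X\models\Phi_t$ iff $Q^tU_t\cdots Q^qU_q\colon\mathit{true}$ holds. The first three conjuncts of $\Phi$ say that this applies with $t=1$ and $U_0=D$. By \textbf{P4} they hold in a world with $X_{\Ag}=M$.
\end{proof}

\subsection{Three or more agents}

Let $n\geq3$ and let the sentence have order $1$. As before, $v_t=1$ for even $t$ and $v_t=2$ for odd $t$. The auxiliary messages are $\rho$, with audience $\{1,3\}$, and $x_{k,j}$ for $1\leq k\leq p$ and $j\in I$, with audience $\{1,2\}$.

For a word $w=i_1\cdots i_h$ of agents write $K_w$ for $K_{i_1}\cdots K_{i_h}$. A \emph{subword} need not be contiguous. Let $\iota_0$ be agent $1$ and $\iota_1$ agent $3$. For $j\in I$ and $b\in\{0,1\}$ put
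\[
w_{j,b}:=(1\,3\,2)^j\ \iota_{1-b}\ 2\ (1\,3\,2)^{r-j},\qquad
\beta^0_{j,b}:=K_{w_{j,b}}\rho,\qquad
\beta^{t+1}_{j,b}:=K_{v_{t+1}}\beta^t_{j,b}.
\]
Each $\beta^t_{j,b}$ begins with $K_{v_t}$. Define
\[
\kappa_t(X):=\{(j,b)\mid X\models\beta^t_{j,b}\},\qquad \kappa_t(e):=\kappa_t(\dn e).
\]
By Lemma~\ref{lem:chain}, $\kappa_t(X)=\bigcup_{e\in X}\kappa_t(e)$, and $\kappa_t(e)$ is empty unless $e\geq\rho$. By the same lemma the formula
\[
\tidy_t:=\bigwedge_{i\notin\{v_t,3\}}\ \bigwedge_{j,b}\neg K_i\beta^t_{j,b}
\]
says that every event $e$ of the world with $\kappa_t(e)\neq\emptyset$ has $V(e)\subseteq\{v_t,3\}$. Put
\begin{align*}
\ok_t&:=\mu\land\tidy_t\land\textstyle\bigwedge_{k,j}\neg x_{k,j},\\
\FF_t(X)&:=\{\kappa_t(e)\mid e\in X,\ v_t\in V(e),\ 3\in F(e)\}\setminus\{\emptyset\}.
\end{align*}

\begin{lemma}\label{lem:select}
Let $X\models\tidy_t$.
\begin{enumerate}[(i)]
\item If $Y\sim_{v_t}X$ and $g\in Y$, then $\kappa_{t+1}(g)\in\FF_t(X)\cup\{\emptyset\}$.
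\item For each $\mathcal G\subseteq\FF_t(X)$ we can add events above $\rho$ to $X$ so as to get a world $Y\sim_{v_t}X$ with $Y\models\tidy_{t+1}$, $\FF_{t+1}(Y)=\mathcal G$ and $\kappa_{t+1}(Y)=\bigcup\mathcal G$.
\end{enumerate}
In particular, the sets $\kappa_{t+1}(Y)$ with $Y\sim_{v_t}X$ are exactly the unions of subfamilies of $\FF_t(X)$.
\end{lemma}
\begin{proof}
$(i)$ Suppose $\kappa_{t+1}(g)\neq\emptyset$. Let $g'$ be the greatest event in $\dn g$ that $v_{t+1}$ sees, and $e$ the greatest event in $\dn g'$ that $v_t$ sees. By Lemma~\ref{lem:chain} both exist and $\kappa_{t+1}(g)=\kappa_t(e)$. Since $v_t$ sees $e$, we have $e\in X$. So $V(e)\subseteq\{v_t,3\}$, and hence $e<g'$. The child of $e$ in $\dn g'$ is not seen by $v_t$, and its sender lies in $F(e)$. This sender can only be $3$. Thus $3\in F(e)$ and $\kappa_t(e)\in\FF_t(X)$.

$(ii)$ For each member of $\mathcal G$ choose an event $e$ as in the definition of $\FF_t(X)$, and add a forward $g$ of $e$ from $3$ to $v_{t+1}$. Agent $v_t$ does not see $g$, and $\kappa_{t+1}(g)=\kappa_t(e)$. By $\tidy_t$ we have $\kappa_{t+1}(X)=\emptyset$, so only the added events have a non-empty value of $\kappa_{t+1}$. They satisfy $V(g)=F(g)=\{v_{t+1},3\}$, and all claims follow.
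\end{proof}

\begin{proof}[Proof of $\AEXP$-hardness]
We verify the hypotheses of Lemma~\ref{lem:scheme}. Property \textbf{P1} is immediate from Lemma~\ref{lem:select}.

For \textbf{P2} let $\theta$ be the matrix of $\gamma_t$ and put $\Gamma_t:=\forall_3(\tidy_t,\theta')$. Here $\theta'$ results from $\theta$ by replacing $z_k(j)$ by $x_{k,j}$, and $z_k\in U$ by
\begin{equation}\label{eq:in}
\neg K_{v_t}\neg\bigwedge_{j\in I}\bigl((\beta^{t+1}_{j,1}\leftrightarrow x_{k,j})\land(\beta^{t+1}_{j,0}\leftrightarrow\neg x_{k,j})\bigr).
\end{equation}
A step $\sim_3$ preserves $\FF_t$, because agent $3$ sees the events that define it. Such a step can give the $x_{k,j}$ any values while keeping $\tidy_t$, simply by adding some of them. A subsequent step $\sim_{v_t}$ preserves these values. By Lemma~\ref{lem:select}, formula \eqref{eq:in} then says that the string $j\mapsto x_{k,j}$ is the union of a subfamily of $\FF_t(X)$. Now apply $(**)$.

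By Lemma~\ref{lem:select} again, \textbf{P3} holds for
\[
\tot:=K_1\bigwedge_{j,j'\in I}\bigl((\beta^1_{j,0}\lor\beta^1_{j,1})\rightarrow(\beta^1_{j',0}\lor\beta^1_{j',1})\bigr).
\]

For \textbf{P4} take a string $z$ and consider the word
\[
i_1\cdots i_{2r+1}:=2\ \iota_{z(1)}\ 2\ \iota_{z(2)}\ 2\cdots\iota_{z(r)}\ 2 .
\]
Let $g_{2r+1}:=\rho$, and let $g_k$ be a forward of $g_{k+1}$ with audience $\{1,2,3\}\setminus\{i_k\}$. This is possible since any two such audiences meet.

Let $w$ be a word over $\{1,2,3\}$. By Lemma~\ref{lem:chain}, $K_w\rho$ is evaluated in $\dn g_k$ by reading $w$ from left to right and descending as little as possible. We stay at $g_k$ until the letter $i_k$ is read. Then we move to $g_{k+1}$, which $i_k$ sees because $i_k\neq i_{k+1}$, and so on. The formula fails if we have to descend below $\rho$. So $K_w\rho$ is false in $\dn g_k$ iff $i_k\cdots i_{2r+1}$ is a subword of $w$.

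For $k>1$ this word is a subword of $(1\,3\,2)^r$, and hence of each $w_{j,b}$. So $\kappa_0(g_k)=\emptyset$. For $k=1$ it has $r+1$ occurrences of $2$, as does $w_{j,b}$. These must be matched in order, which succeeds iff $z(j)=1-b$. So $\kappa_0(g_1)=z$. Also $V(g_1)=F(g_1)=\{1,3\}$. Thus $M$ together with these chains, for all $z\in D$, is the required world.

All the formulas have polynomial size, so Lemmas~\ref{lem:elim} and~\ref{lem:scheme} complete the proof.
\end{proof}

\subsection{An unbounded number of agents}

Now let the sentence have order $2$. A single chain must then store $2^r$ bits. We use the following agents:
\begin{itemize}
\item a \emph{hub} $h$,
\item \emph{letters} $\mathsf 0$, $\mathsf 1$, and $[_{j,b}$ and $]_{j,b}$ for $1\leq j\leq r$ and $b\in\{0,1\}$,
\item \emph{readers} $d_1,\dots,d_{2r+1}$,
\item \emph{relays} $a_0,\dots,a_{q+1}$, $o$ and $o'$.
\end{itemize}
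The auxiliary messages are \emph{registers} $\rho_0,\dots,\rho_p$, with audience $\{h\}$, and \emph{variables}, with audience $\Ag\setminus\{o\}$. There is one variable for each Boolean variable of the sentence, and there are $r$ more, which form a tuple $\bar\xi$. Of the steps $\sim_i$, only $\sim_o$ can change the values of the variables.

For $x\in\{0,1\}^r$ and $b\in\{0,1\}$ put
\[
w_{x,b}:=[_{1,x_1}\cdots[_{r,x_r}\ \mathsf b\ ]_{r,x_r}\cdots]_{1,x_1},
\]
where $\mathsf b$ is the letter for $b$. The \bfe{code} of a word $u$ of letters is the set of pairs $(x,b)$ such that $w_{x,b}$ is a subword of $u$.

Every string $z$ is the code of a word $u_z$. Indeed, let $u^x$ be the letter for $z(x)$ when $|x|=r$. For a bit sequence $y$ of length $j-1<r$ put
\[
u^y:=[_{j,0}\ u^{y0}\ ]_{j,0}\ [_{j,1}\ u^{y1}\ ]_{j,1}.
\]
Let $u_z$ be the word obtained for the empty sequence. Each bracket of level $j$ occurs exactly once in $u^y$. So, matching brackets from the outside in, $w_{x,b}$ is a subword of $u_z$ iff $z(x)=b$.

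Let $\rho$ be a register and $H$ a tree whose vertices are agents and whose root is $h$. A world \bfe{conforms to $H$ at $\rho$} if it satisfies $\neg C_{\{i,j\}}\rho$ for all distinct agents $i,j$ that are not adjacent in $H$. By Lemma~\ref{lem:chain}, and since the audience of an event meets that of its parent, this means that every event above $\rho$ has a vertex or an edge of $H$ as its audience.

An \bfe{$i\to j$ event}, for $i\neq j$, is an event with sender $i$ and audience $\{i,j\}$. Agent $j$ can forward it, whether it is a message or a copy. The \bfe{trace} of $g\geq\rho$ is obtained by going down from $g$ to $\rho$ and writing the letter $\ell$ for each $h\to\ell$ event met.

\begin{lemma}\label{lem:entry}
Let $X$ conform to $H$ at $\rho$, and let $a$ be a vertex of $H$ with parent $a^-$. If $g\in X$, $g\geq\rho$ and $V(g)$ meets the subtree of $a$, then $g$ has the same trace as some $a^-\to a$ event $e$ with $\rho\leq e\leq g$.
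\end{lemma}
\begin{proof}
Let $e$ be the greatest event between $\rho$ and $g$ whose sender is outside the subtree. It exists because $h$ sends $\rho$. Its audience meets the subtree, either because $e=g$ or because it contains the sender of the next event. The only edge leaving the subtree is $\{a^-,a\}$, so $e$ is an $a^-\to a$ event. No event after $e$ and up to $g$ is sent by $h$, so the traces agree.
\end{proof}

For a non-empty sequence $\alpha$ of distinct relays, let $H_\alpha$ consist of an edge from $h$ to each letter and a path from $h$ along $\alpha$. Let $W(\rho,\alpha)$ be the formula expressing conformity to $H_\alpha$ at $\rho$. Let $\Tr(X,\rho,\alpha)$ be the set of traces of those events of $X$ above $\rho$ that the last agent of $\alpha$ sees.

The next lemma allows one formula to read any of the $2^r$ bits, at an address supplied by the variables.

\begin{lemma}\label{lem:read}
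Suppose that $\alpha$ does not end in $o$. For each $r$-tuple $\bar y$ of variables and each $b\in\{0,1\}$ there is a formula $\rd(\rho,\alpha,\bar y,b)$ of polynomial size with the following property. If $X\models W(\rho,\alpha)$ and $\bar y$ has the value $x$ in $X$, then the formula holds in $X$ iff $(x,b)$ belongs to the code of some member of $\Tr(X,\rho,\alpha)$.
\end{lemma}
\begin{proof}
Write $w_{x,b}=\ell_1\cdots\ell_k$, where $k=2r+1$. These letters are distinct. Let $d_0$ be the last agent of $\alpha$. Let $H_j$ be $H_\alpha$ with $d_i$ attached as a child of $\ell_i$ for $1\leq i\leq j$. Whether a pair $G$ of agents is an edge of $H_j$ is expressed by a constant or a literal $\varepsilon_{j,G}$ over $\bar y$. So conformity to $H_j$ is expressed by $W_j:=\bigwedge_G(C_G\rho\rightarrow\varepsilon_{j,G})$. Put
\[
\chi_k:=K_{d_k}\rho,\qquad
\chi_j:=\forall_{d_j}\bigl(W_j,\ \exists_h(W_{j+1},\chi_{j+1})\bigr),
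\]
and let $\rd(\rho,\alpha,\bar y,b):=\chi_0$. The steps $\sim_h$ and $\sim_{d_j}$ preserve $x$. Below we consider only worlds in which $\bar y$ has this value, and only events above $\rho$.

We show by downward induction on $j$ that, in a world satisfying $W_j$, the formula $\chi_j$ holds iff $\ell_{j+1}\cdots\ell_k$ is a subword of the trace of an event that $d_j$ sees. For $j=k$ this is Lemma~\ref{lem:chain}. Let $j<k$. We first claim that a world $Y\models W_j$ satisfies $\exists_h(W_{j+1},\chi_{j+1})$ iff
\begin{equation}\label{eq:sub}
\ell_{j+1}\cdots\ell_k\text{ is a subword of the trace of some event of }Y.
\end{equation}

Suppose $Z\sim_hY$ and $Z\models W_{j+1}\land\chi_{j+1}$. By the induction hypothesis and Lemma~\ref{lem:entry}, $\ell_{j+2}\cdots\ell_k$ is a subword of the trace of an $h\to\ell_{j+1}$ event of $Z$. This event belongs to $Y$. Its trace begins with $\ell_{j+1}$, which differs from the later letters, so \eqref{eq:sub} holds.

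Conversely, given \eqref{eq:sub}, take the $h\to\ell_{j+1}$ event that supplies the first letter of the subword. Add to $Y$ a forward of it from $\ell_{j+1}$ to $d_{j+1}$. The hub does not see this forward, and the new world satisfies $W_{j+1}\land\chi_{j+1}$. This proves the claim.

Now let $X\models W_j$. Property \eqref{eq:sub} is preserved when a world is enlarged, and $\core_{\{d_j\}}(X)$ satisfies $W_j$. So by Lemma~\ref{lem:core}, $X\models\chi_j$ iff this core has property \eqref{eq:sub}. Since the trace of an ancestor of an event is a suffix of the trace of that event, the induction step follows.
\end{proof}

\begin{proof}[Proof of $\AAEXP$-hardness]
Again we verify the hypotheses of Lemma~\ref{lem:scheme}. Put
\[
v_t:=a_t,\qquad\alpha_t:=a_0\cdots a_{t+1},\qquad\alpha_t^+:=\alpha_t\,o\,o',\qquad\pi_t:=o\,a_t .
\]
Let $\ok_t$ say that $\mu$ and $W(\rho_0,\alpha_t)$ hold and that all auxiliary messages other than $\rho_0$ are absent. Let $\FF_t(X)$ be the family of codes of the members of $\Tr(X,\rho_0,\alpha_t)$.

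\emph{Selection.} Let $X\models W(\rho_0,\alpha_t)$, and let $\alpha$ be $\alpha_{t+1}$ or $\alpha_t^+$. We claim that the sets $\Tr(Y,\rho_0,\alpha)$, for $Y\sim_{a_t}X$ satisfying $W(\rho_0,\alpha)$, are exactly the subsets of $\Tr(X,\rho_0,\alpha_t)$. Moreover, each is obtained by only adding events above $\rho_0$.

By Lemma~\ref{lem:entry}, each trace in $\Tr(Y,\rho_0,\alpha)$ is that of an $a_t\to a_{t+1}$ event, and this event belongs to $X$. Conversely, by the same lemma each trace in $\Tr(X,\rho_0,\alpha_t)$ is that of an $a_t\to a_{t+1}$ event of $X$. For the traces in a given subset, forward such an event from $a_{t+1}$ along the rest of $\alpha$. Agent $a_t$ sees none of these forwards, and the last agent of $\alpha$ sees no event of $X$ above $\rho_0$. This proves the claim, and with it \textbf{P1}.

\emph{Storing the strings $z_k$.} For a given $t$ put
\begin{gather*}
W':=\bigwedge_{k=1}^pW(\rho_k,\pi_t),\qquad W^+:=W'\land W(\rho_0,\alpha_t^+),\\
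Z_k(\bar y):=\rd(\rho_k,\pi_t,\bar y,1),\qquad B_b:=\rd(\rho_0,\alpha_t^+,\bar\xi,b).
\end{gather*}
In a world $Y\models W'$ define $z_k(x)=1$ iff $(x,1)$ is in the code of a member of $\Tr(Y,\rho_k,\pi_t)$. Then $Z_k(\bar y)$ expresses the bit $z_k(\bar y)$. By Lemma~\ref{lem:entry}, $z_k$ depends only on the $o\to a_t$ events. So it is preserved by steps $\sim_o$ and $\sim_{a_t}$ between worlds satisfying $W'$. Likewise, $\Tr(Y,\rho_0,\alpha^+_t)$ is preserved by steps $\sim_o$ between worlds satisfying $W^+$, as it depends only on the $o\to o'$ events.

\emph{Property} \textbf{P2}. Let $\theta$ be the matrix of $\gamma_t$ and put
\[
\Gamma_t:=\forall_{a_{t+1}}\bigl(W(\rho_0,\alpha_t)\land W',\ \theta'\bigr).
\]
To obtain $\theta'$, replace each local atom $\forall\bar x\colon\eta$ by $\forall_o(W',\eta')$, where $\eta'$ has $Z_k(\bar y)$ in place of $z_k(\bar y)$. Replace each atom $z_k\in U$ by
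\begin{equation}\label{eq:in2}
\exists_{a_t}\Bigl(W^+,\ \forall_o\bigl(W^+,\ (B_1\leftrightarrow Z_k(\bar\xi))\land(B_0\leftrightarrow\neg Z_k(\bar\xi))\bigr)\Bigr).
\end{equation}

Let $X\models\ok_t$. A step $\sim_{a_{t+1}}$ preserves $\FF_t$. It can produce any strings $z_1,\dots,z_p$ subject to the guard. Namely, add $\rho_k$, then a chain of forwards from $h$ to letters with trace $u_{z_k}$, and then forwards from $h$ to $o$ and from $o$ to $a_t$. So the outer operator of $\Gamma_t$ ranges over all $p$-tuples of strings.

Whenever one of the operators $\forall_o$ is reached, $\mu$ is present and the variables are still absent. Adding variables does not affect the guards, so this operator ranges over all their values. Hence the local atoms are translated correctly. By the selection claim and Lemma~\ref{lem:read}, formula \eqref{eq:in2} says that $z_k$ is the union of a subfamily of $\FF_t(X)$. Now $(**)$ gives \textbf{P2}.

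\emph{Property} \textbf{P3}. With the above notation for $t=0$, put
\[
\tot:=\forall_{a_0}\bigl(W^+\land K_{o'}\rho_0,\ \forall_o(W^+,\ B_0\lor B_1)\bigr).
\]
Note that $\ok_0$ implies $W'$. The conjunct $K_{o'}\rho_0$ says that the selected set of traces is not empty. So $\tot$ says that the union of each non-empty subfamily of $\FF_0(X)$ includes a string, that is, that $\FF_0(X)$ is total.

\emph{Property} \textbf{P4}. Add $\rho_0$ to $M$. For each $z\in D$ add above it a chain of forwards from $h$ to letters with trace $u_z$, followed by forwards from $h$ to $a_0$ and from $a_0$ to $a_1$.

There are $O(r+q)$ agents, and all the formulas have polynomial size. Lemmas~\ref{lem:elim} and~\ref{lem:scheme} give the lower bound. This completes the proof of the Main Theorem.
\end{proof}

\section{Conclusions and future work}

In the framework of Sietsma and Apt, common knowledge of any formula can be decided by inspecting chains of forwards of bounded length. With two agents, the chains not mentioned in the input can be ignored when a formula is evaluated. With a fixed number of agents, polynomial length suffices, and three agents can already use sets of such chains to quantify over Boolean functions. With unboundedly many agents, a single chain can store a Boolean function, and the complexity rises by another exponential.

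The other problems raised in \cite{SA13} are not settled here. Although validity is decidable, we have not given a natural axiomatization. Nor have we treated the semantics in which an agent remembers the order of his emails, or delayed delivery. Our representation by sets of events uses both the absence of such an order and synchronous delivery, so these variants would need a different starting point.

\end{document}
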